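# RECOGNIZING ROTATIONS IN $n$-SPACE NEEDS ORDER $n^{3/2-o(1)}$

Claude

*Autonomous unpublished manuscript*

## CONTENTS

Introduction

Basic Concepts

II. Examples

III. Figures That Need Many Points

IV. A Matching Bound for Abelian-by-Elementary Groups

## INTRODUCTION

Brooks and Ginsparg [1] showed that a figure in $n$-space is determined up to translation by its 3-point spectrum, so that a perceptron of order 6 recognizes translates. For a finite group $R$ of plane rotations they found that $|R|+2$ points suffice, and they conjectured that three suffice for the group of all plane rotations. This paper asks how few points will do when rotations are allowed in $n$-space.

For every $\varepsilon>0$ and all large $n$ we construct two noncongruent convex polytopes whose spectra agree up to $n^{3/2-\varepsilon}$ points. No differential perceptron of smaller order recognizes rotation, whatever its coefficients and local predicates. The construction uses a finite group that is *abelian-by-elementary*: it has an abelian normal subgroup with quotient $\mathbb Z_q^m$, $q$ prime. For every finite group of this kind we also show that $O(n^{3/2}\log^2 n)$ points suffice, however large the group. So the exponent $3/2$ is exact for this class. For the full rotation group we prove only the lower bound.

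For finite point sets the problem is known as reconstruction from the $k$-deck, and our lower bound holds there too. Pebody, Radcliffe and Scott [3] proved that 18 points suffice in the plane. The earlier lower bounds that we know for unweighted sets in $n$-space are linear in $n$. They come from abelian groups [5, 6], which cannot give more [5, 7].

## BASIC CONCEPTS

Throughout, $n\ge2$. A *figure* is a nonempty compact subset of $\mathbb R^n$ that is the closure of its interior. Let $R$ be a closed subgroup of $O(n)$, with its invariant probability measure. The *$k$-point $R$-spectrum* of a figure $f$ is

$$V_f(x_1,\dots,x_k)=\int_R\int_{\mathbb R^n}\prod_{l=1}^k 1_f(rx_l+y)\,dy\,dr .$$

Points may repeat, so this includes the spectra with fewer points.

A *predicate of index $k$* is a 0–1 function of the figure that depends only on its germs at $k$ fixed points. It may test membership, curvature or any other local property. A *perceptron of order $k$* has the form $\lceil\int u_\lambda\,d\lambda\le\theta\rceil$, where each $u_\lambda$ is an absolutely convergent integral of real multiples of predicates of index at most $k$. Integrals include sums. The outer one may be $\pm\infty$, but not $\infty-\infty$.

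Divide the retina into two half spaces, with a figure in each. Then $\Psi_R$ is true when an element of $R$, followed by a translation, carries one figure to the other.

For finite $R$ we work with a discrete substitute for figures. A *pattern* is a colouring $F$ of a finite set $S$ on which $R$ acts. Patterns $F,F'$ are *equivalent* if some $r\in R$ has $F(rs)=F'(s)$ for all $s$. They are *$k$-alike* if, for all $s_1,\dots,s_k$ and uniformly random $r\in R$, the lists $(F(rs_l))_l$ and $(F'(rs_l))_l$ have the same distribution.

The first lemma turns patterns into figures. It decorates a symmetric body, as Mallows and Clark did [9], and averages as in the group invariance theorem of [2].

**Lemma 1.** *Suppose a finite group $R\subset O(n)$ has two inequivalent $k$-alike patterns. Let $R'$ be any closed group with $R\subset R'\subset O(n)$. There are convex polytopes $f,f'$ with nonempty interior, not depending on $R'$, such that:*

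1. *no isometry carries $f$ to $f'$;*
2. *they have the same $k$-point $R'$-spectrum;*
3. *their vertex sets have equally many $k$-element subsets in each congruence class.*

*Moreover, every perceptron for $\Psi_{R'}$ has order at least $2k+2$.*

*Proof.* Around a unit vector fixed by no $r\ne1$, take an open spherical cap $U$ whose diameter is less than its distance from every $rU$, $r\neq1$. Choose distinct vectors in $U$: a basis $u_1,\dots,u_n$, and a vector $v_{s,c}$ for each $s\in S$ and each colour $c$. Choose a unit vector $u_0$ with $\pm u_0$ outside their orbits. Let $W$ be the union of the orbits of all these vectors, including $\pm u_0$, and let $P$ be its convex hull.

Give each $w\in W$ a height $\eta_w<1$, constant on orbits and different for different orbits. Take the heights so near 1 that the closed caps $\{z:|z|\le1,\ \langle z,w\rangle\ge\eta_w\}$ are disjoint. Require also that they exceed the distance from 0 to every facet hyperplane of $P$. To *cut* $w$ is to intersect with the half space $\langle z,w\rangle\le\eta_w$.

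Form $f$ from $P$ by cutting every $ru_l$ with $l\ge1$, and cutting $rv_{s,c}$ exactly when $F(rs)=c$. Form $f'$ likewise from $F'$.

Both polytopes contain $\pm u_0$, so the unit ball is their smallest enclosing ball. An isometry between them is therefore linear. The heights force it to send cut vertices to cut vertices of the same orbit. After composition with an element of $R$ it fixes $u_1$. It then sends $u_l$ to a point of $Ru_l$ at the same distance from $u_1$, and the only such point is $u_l$. So the isometry belongs to $R$, which makes $F$ and $F'$ equivalent. This proves (1).

The germ of $rf$ at a given point depends on whether at most one vertex is cut. Hence, for random $r\in R$, the germs of $rf$ and of $rf'$ at any $k$ points have the same joint distribution. The quantities in (2) and (3) are unchanged when $f$ is replaced by $rf$, so averaging over $r$ proves both.

For the last assertion, fix a ball of radius 2 in each half of the retina. Centre $f$ or $f'$ in each ball, and turn the two by independent random elements of $R$. A bar will denote the average. A predicate of index at most $2k+1$ has at most $k$ points in one of the balls, and its average does not depend on which polytope is there. So a perceptron of that order satisfies

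$$\bar u_\lambda(f,f)+\bar u_\lambda(f',f')=\bar u_\lambda(f,f')+\bar u_\lambda(f',f).$$

If it computed $\Psi_{R'}$, the left side would have integral at most $2\theta$ and the right side more than $2\theta$. ∎

## II. EXAMPLES

The patterns in this section are of known types. They illustrate the lemma and the two devices used later.

**Example 1: three points in the plane** (compare [4, 8]). Let $R=\mathbb Z_3\times\mathbb Z_5\times\mathbb Z_7$, a cyclic group of plane rotations. Let $S$ be two copies of $R$, and fix $\tau\in\mathbb Z_3$.

- In the first copy, $(x,y,z)$ is black if $x=0,\ y=\pm1$ or if $x\ne0,\ y=\pm2$.
- In the second copy, it is black if $x=\tau,\ z=\pm1$ or if $x\ne\tau,\ z=\pm2$.

Different values of $\tau$ give inequivalent patterns, since $\tau$ is the offset between the two exceptional values of $x$. Among three points, one copy holds at most one. The colour of that point is independent of the shift in $x$ and of the colours in the other copy. So the patterns are 3-alike, and the conjecture of [1] fails for convex polygons. The device is that different primes supply independent randomness in the same plane.

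**Example 2: a linear bound.** Let $R=\mathbb Z_2^n$ act on $\mathbb R^n$ by sign changes. Let $S$ consist of copies $0,\dots,n$ of $\mathbb Z_2$. An element $\sigma$ adds $\sigma_j$ on copy $j\ge1$, and adds $\sum\sigma_j$ on copy 0. Let $F$ be the identity on each copy, and let $F'$ differ by adding 1 on copy 0. These patterns are inequivalent. They are $n$-alike, because one must look at every copy to tell them apart.

The next section uses only about $\sqrt n$ quantities $\sigma_j$. Each is concealed by its own prime, and nearly $n$ points are needed to learn anything about it.

## III. FIGURES THAT NEED MANY POINTS

**Theorem 1.** *For every $\varepsilon>0$ and all sufficiently large $n$, some finite abelian-by-elementary group $R\subset SO(n)$ has two inequivalent $k$-alike patterns with $k\ge n^{3/2-\varepsilon}$. The conclusions of Lemma 1 therefore hold with this $k$ for $R$, for $SO(n)$ and for $O(n)$.*

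We first need two lemmas about polynomials. Let $\pi$ be a linear map on a finite vector space, and let $b$ be a function from that space to $\mathbb Z_p$. Put

$$\pi_*b(y)=\sum_{\pi(h)=y}b(h).$$

This operation respects composition and never increases the size of the support. Given $t$, say that a family $\Gamma$ of linear maps *controls* a linear map $e$ if the following holds for every prime $p$: whenever $b$ has at most $t$ nonzero values and $\pi_*b=0$ for all $\pi\in\Gamma$, also $e_*b=0$.

The next argument is the polynomial method of Guruswami, Umans and Vadhan [11], in the form Kalev and Ta-Shma [10] gave it for derivatives.

**Lemma 2.** *Let $q$ be prime. Let $D,d,s,t$ be positive integers with $dD\le q-2$ and $\binom{d+s}{s}>qt$. On polynomials $u\in\mathbb F_q[X]$ of degree at most $D$, the maps*

$$j^s_x(u)=(u(x),u'(x),\dots,u^{(s-1)}(x)),\qquad x\ne0,$$

*control the identity.*

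*Proof.* Let $T$ be the support of $b$, with $1\le|T|\le t$. It suffices to find $u\in T$ and $x\ne0$ such that no other member of $T$ has the same $j_x^s$.

For a polynomial $Q(Y_0,\dots,Y_{s-1})$ of total degree at most $d$, write $Q[u]=Q(u,u',\dots,u^{(s-1)})$. This has degree at most $q-2$. So the equations $Q[u]=0$, $u\in T$, impose fewer than $qt$ linear conditions on $Q$. Take a nonzero solution of least degree.

It is not constant. Let $Y_i$ be the last variable occurring in it, and put $Q_l=\partial Q/\partial Y_l$. Since $d<q$, we have $Q_i\neq0$. By minimality $Q_i[u]\ne0$ for some $u\in T$, and by its degree $Q_i[u](x)\ne0$ for some $x\ne0$.

Suppose $v\in T$, $v\ne u$, has the same $j_x^s$. Then $w=v-u$ vanishes at $x$ to an order $\nu$ with $s\le\nu\le D<q$. Thus $w^{(l)}$ has order exactly $\nu-l$ for $l\le i$. Now

$$0=Q[v]-Q[u]=\sum_{l\le i}Q_l[u]\,w^{(l)}+(\text{terms with two or more factors }w^{(l)},\ l\le i).$$

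The term $l=i$ has order exactly $\nu-i\ge1$, and every other term has larger order. This is impossible. ∎

We apply this along lines, as in the decoding of multiplicity codes [12].

**Lemma 3.** *Fix an integer $a\ge3$. Let $q$ be a sufficiently large prime, $t=q^a$ and $\mu=q^{a-1}$. There is an $\mathbb F_q$-space $H$ with coordinates $e_1,\dots,e_m$, where $q^{a-2}\le m\le q^a$, and an indexed family $\Pi$ of at most $q^{a+1}$ linear maps $H\to\mathbb F_q^{a+2}$, with the following property. For each $j$ there are $\mu$ disjoint subfamilies $\Gamma_{j,i}\subset\Pi$, $i\in\mathbb Z_\mu$, such that:*

1. *each $\Gamma_{j,i}$ controls $e_j$;*
2. *each $\pi\in\Gamma_{j,i}$ has an element $h_\pi$ in its kernel with $e_j(h_\pi)=1$.*

*Proof.* Put $d=\lceil q^{1/a}\rceil$, $D=\lfloor(q-2)/d\rfloor$ and $s=a(a+2)$. These satisfy Lemma 2, since $\binom{d+s}{s}\ge q^{a+2}/s!>qt$.

Let $H$ be the space of polynomials in $a$ variables of total degree at most $D$. Its dimension $m$ lies between $D^a/a!$ and $q^a$, so it is in the stated range. Since $D<q$, evaluations at points span the dual of $H$. Choose $z_1,\dots,z_m\in\mathbb F_q^a$ so that the maps $e_j(h)=h(z_j)$ form a basis of that dual.

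Let $J_z(h)$ list the Taylor coefficients of $h$ at $z$ of total order less than $s$. Their number $E$ depends only on $a$. Regard the list as a polynomial in one variable of degree at most $E-1$, and define

$$\pi_{z,x}=j_x^{a+2}\circ J_z\qquad(z\in\mathbb F_q^a,\ x\ne0).$$

These maps form $\Pi$. For large $q$, Lemma 2 also applies with $(D,d,s)$ replaced by $(E-1,\lfloor (q-2)/(E-1)\rfloor,a+2)$. So for each $z$ the maps $\pi_{z,x}$ control $J_z$.

Choose $\mu$ distinct lines through $z_j$. Let $\Gamma_{j,i}$ consist of the $\pi_{z,x}$ with $z\ne z_j$ on the $i$th line. These families are disjoint.

If the line has direction $y$, put $u_h(X)=h(z_j+Xy)$. Then $j_x^s(u_h)$ is a linear function of $J_{z_j+xy}(h)$. So $\Gamma_{j,i}$ controls $h\mapsto j^s_x(u_h)$ for every $x\ne0$. By Lemma 2 it controls $h\mapsto u_h$, and hence $e_j(h)=u_h(0)$.

For (2), take the $s$th power of an affine function equal to 0 at $z$ and 1 at $z_j$. It lies in $H$ because $s\le D$ for large $q$. ∎

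**The group.** Let $\Omega$ be the disjoint union of two sets: the pairs $(\pi,y)\in\Pi\times\mathbb F_q^{a+2}$, and the triples $(j,i,y)$ with $1\le j\le m$, $i\in\mathbb Z_\mu$, $y\in\mathbb F_q$. Thus $|\Omega|\le2q^{2a+3}$. The group $H$ acts faithfully on $\Omega$ by

$$h(\pi,y)=(\pi,y+\pi(h)),\qquad h(j,i,y)=(j,i,y+e_j(h)).$$

Take distinct primes $p_1,\dots,p_m$ different from $q$, and put $A=\prod_j\mathbb Z_{p_j}^{\Omega}$. Let $\alpha=(\alpha_j)\in A$ multiply coordinate $\omega$ of $\mathbb C^\Omega$ by $\exp(2\pi\sqrt{-1}\sum_j\alpha_j(\omega)/p_j)$. Let $H$ permute the coordinates. Then $R=A\rtimes H$ is an abelian-by-elementary group of unitary maps. It is therefore a group of rotations in dimension at most $4q^{2a+3}$.

**The patterns.** Define linear forms on $A$, with values in $\mathbb Z_{p_j}$, by

$$L_{j,i,h}(\alpha)=\sum_{\pi\in\Gamma_{j,i}}\alpha_j(\pi,\pi(h))+\alpha_j(j,i,e_j(h))-\alpha_j(j,i+1,e_j(h)).$$

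Let $S$ be the disjoint union of $S_0=\mathbb F_q$ and the sets $S_j=\mathbb Z_\mu\times H\times\mathbb Z_{p_j}$. Write an element of $R$ as $r=h_0\alpha$, and put $\sigma_j=e_j(h_0)$. It acts by

$$y\mapsto y+\textstyle\sum_j\sigma_j\ \text{ on }S_0,\qquad (i,h,w)\mapsto(i,\,h+h_0,\,w+L_{j,i,h}(\alpha))\ \text{ on }S_j .$$

This is an action because $L_{j,i,h+h_0}(h_0\alpha h_0^{-1})=L_{j,i,h}(\alpha)$.

On $S_0$ put $F(y)=y$ and $F'(y)=y+1$. On $S_j$ let both patterns equal $w+[i=0,\ e_j(h)=0]$, where a bracket is 1 if its conditions hold and 0 otherwise. Thus

$$F(r(i,h,w))=w+L_{j,i,h}(\alpha)+[i=0,\ e_j(h)=-\sigma_j].\tag{1}$$

**The patterns are $m\mu t$-alike.** Among $m\mu t$ points, some $S_j$ with $j\ge1$ holds at most $\mu t$. Fix $h_0$ and let $\alpha$ be random. The list of colours at these points of $S_j$ is uniform on a coset of the image of the corresponding forms $L$. We claim that the list of brackets in (1) lies in that image, so that the coset does not depend on $h_0$.

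It is enough to show that every linear dependence among these forms also annihilates the brackets. Write a dependence as

$$\sum_{i,h}b_i(h)L_{j,i,h}=0,$$

where the functions $b_i:H\to\mathbb Z_{p_j}$ have at most $\mu t$ nonzero values altogether.

Because the $\Gamma_{j,i}$ are disjoint, the coefficients of the variables $\alpha_j(\pi,y)$ give $\pi_*b_i=0$ for all $\pi\in\Gamma_{j,i}$. The coefficients of the variables $\alpha_j(j,i,y)$ give $(e_j)_*b_i=(e_j)_*b_{i-1}$.

Some $b_i$ has at most $t$ nonzero values, and control gives $(e_j)_*b_i=0$ for it. Hence $(e_j)_*b_0=0$. The value of the dependence on the brackets is $(e_j)_*b_0(-\sigma_j)=0$, as claimed.

Given $h_0$, the colours seen in $S_1,\dots,S_m$ are independent, and their distribution in $S_l$ depends only on $\sigma_l$. For our $j$ it does not depend on $\sigma_j$ either. So replacing the uniform variable $\sigma_j$ by $\sigma_j+1$ changes only the colours in $S_0$, and there it turns $F$ into $F'$.

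**The patterns are inequivalent.** Suppose $F(rs)=F'(s)$ for all $s$. From $S_0$ we get $\sum\sigma_j=1$. Fix $j$, and define $g_i:\mathbb F_q\to\mathbb Z_{p_j}$ by

$$g_i(y)=\alpha_j(j,i,y)-\alpha_j(j,i+1,y)+[i=0]\big([y=-\sigma_j]-[y=0]\big).$$

By (1), for every $h\in H$,

$$g_i(e_j(h))=-\sum_{\pi\in\Gamma_{j,i}}\alpha_j(\pi,\pi(h)).$$

Taking a difference in each direction $h_\pi$ of Lemma 3 kills the right side. So a power of the operator $\nabla g(y)=g(y+1)-g(y)$ kills $g_i$.

The image of $\nabla$ consists of functions with sum zero. Since $p_j\ne q$, the only constant among these is 0, so $\nabla$ is injective on them. Hence $\nabla g_i=0$, and $g_i$ is constant.

Summing over $i$, we find that $[y=-\sigma_j]-[y=0]$ is constant. As $q>2$, this forces $\sigma_j=0$. That holds for every $j$, contradicting $\sum\sigma_j=1$.

Finally, given large $n$, choose a prime $q$ between $\frac12(n/4)^{1/(2a+3)}$ and $(n/4)^{1/(2a+3)}$. Let $R$ fix the unused coordinates. Then

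$$k=m\mu t\ge q^{3a-3}\ge c_a\,n^{(3a-3)/(2a+3)}$$

with $c_a>0$. Taking $a$ large proves Theorem 1. ∎

## IV. A MATCHING BOUND FOR ABELIAN-BY-ELEMENTARY GROUPS

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $R\subset O(n)$ be finite and abelian-by-elementary, and let $k\ge Cn^{3/2}\log^2n$. Then two figures with the same $k$-point $R$-spectrum differ by an element of $R$ and a translation.*

For such $R$ the squaring device of [1] then gives a perceptron of order $2k$:

$$\Psi_R=\Big\lceil\sum_{x\in(\mathbb R^n)^k}(V_f(x)-V_{f'}(x))^2\le0\Big\rceil .$$

We use two known results.

**Fact A** (Grünbaum and Moore [4] for $\rho=1$; Pebody [5]; in this form, [7, inequality (2)]). *Let a finite abelian group with $\rho$ generators act linearly on a finite-dimensional rational vector space. Then its orbits are separated by invariant polynomials of degree at most $3\rho+3$.*

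**Fact B** (Frankston, Kahn, Narayanan and Park [13]). *There is an absolute constant $C_0$ as follows. Let $T$ be a random subset of $\{1,\dots,n\}$ with $\Pr(U\subset T)\le\kappa^{-|U|}$ for every $U$. Let $X$ contain each element independently with probability $\min(1,C_0\log n/\kappa)$. Then, with probability at least $1/2$, $X$ contains some possible value of $T$.*

A *relation* among elements $x_i$ of an abelian group is an integer vector $\beta$ with $\sum\beta_ix_i=0$. Its *size* is the number of its nonzero entries. The next lemma is the prime-by-prime argument familiar from [7].

**Lemma 4.** *Let finitely many $x_i$ lie in a finite abelian group with $\rho$ generators. For each prime $p$ there are a set $B$ of at most $\rho$ indices and an integer $N$ prime to $p$ such that $N$ times any relation is a sum of relations, each supported on $B$ and at most one more index. Consequently the relations of size at most $\rho+1$ generate all relations.*

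*Proof.* Let the $x_i$ generate $Y$. Choose at most $\rho$ of them that span $Y/pY$, and let $B$ index these. They generate a subgroup of index $N$ prime to $p$. Each $Nx_i$ lies in this subgroup, which gives a relation that eliminates the index $i$. This proves the first assertion. The second follows because no prime divides all the resulting integers $N$. ∎

The following lemma is the source of the exponent $3/2$. Its last step is the sampling count of Katz and Trevisan [14].

**Lemma 5.** *Let an elementary abelian $q$-group $K$ permute at most $n$ points. Let $\psi_l$ be the characters of the permutation representation, listed with multiplicity. Let $\kappa$ be a positive integer, and let $\vartheta_1,\dots,\vartheta_m$ be characters independent over $\mathbb F_q$.*

*Suppose that for every $j$, every subgroup $K_0\subset\ker\vartheta_j$ of order at most $2\kappa$, and every $h\notin\ker\vartheta_j$, more than $\kappa$ of the $\psi_l$ are trivial on $K_0$ but not at $h$. Then $m\le2C_0\,n\log n/\kappa$.*

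*Proof.* Regard characters as vectors over $\mathbb F_q$. The *weight* of a line through 0 is the number of $l$ for which $\psi_l$ is a nonzero vector on it. Discard lines of weight 0. The representation is rational, so each remaining line has weight at least $q-1$.

Fix $\vartheta=\vartheta_j$. A *circuit* is a minimal set of lines whose span contains $\vartheta$. Its weight is the least weight of its lines.

Let $s\ge0$ be least with $(q-1)q^s\ge\kappa$. Then $q^s\le2\kappa$. Let $K_0$ be generated by $s$ independent uniform elements of $\ker\vartheta$. A line *survives* if it is trivial on $K_0$, and a circuit survives if all its lines do.

The surviving circuits always have total weight greater than $\kappa$. Otherwise, delete a lightest line from each. The surviving lines that remain do not span $\vartheta$, so they are all trivial at some $h\notin\ker\vartheta$. Every $\psi_l$ trivial on $K_0$ but not at $h$ lies on a deleted line. There are at most $\kappa$ of these, contrary to hypothesis.

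Choose a surviving circuit with probability proportional to its weight. On each of its lines choose an index $l$ uniformly, and let $T$ be the set chosen. A nonempty set $U$ of $u$ indices can lie in $T$ in only two ways.

1. Its lines are distinct and form a proper part of a circuit. They are then independent modulo $\vartheta$, so they survive with probability $q^{-su}$. Hence $\Pr(U\subset T)\le q^{-su}(q-1)^{-u}\le\kappa^{-u}$.

2. Its lines are distinct and form a whole circuit, of weight $\omega$. They have rank $u-1$ modulo $\vartheta$, and no other circuit contains them all. Hence
$$\Pr(U\subset T)\le q^{-s(u-1)}\cdot\frac{\omega}{\kappa}\cdot\frac1{\omega(q-1)^{u-1}}\le\kappa^{-u}.$$

By Fact B, the characters indexed by $X$ span $\vartheta_j$ with probability at least $1/2$. This holds for each $j$. But they span at most $|X|$ of the $\vartheta_j$. So $m/2\le\mathbb E|X|$. ∎

We now prove the theorem for patterns.

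**Lemma 6.** *For $R$ as in Theorem 2, two 0–1 patterns that are $k$-alike are equivalent, once $k$ exceeds an absolute constant times $n^{3/2}\log^2n$.*

*Proof.* Regard the patterns as vectors $v,v'\in\mathbb Q^S$, and suppose their orbits differ. Every polynomial of degree at most $k$ has the same average on the two orbits. We will construct one that is zero on one orbit and has positive average on the other.

Enlarge the abelian normal subgroup to a maximal abelian subgroup $A$. It is still normal, and $H=R/A$ is an elementary abelian $q$-group. (If $H$ is trivial, take $q=2$.)

Let $\Omega$ be the set of characters of $A$ occurring in $\mathbb C^n$. It has at most $n$ elements and generates the character group $\hat A$. Since $A$ is its own centralizer, $H$ permutes $\Omega$ faithfully. The order of an abelian permutation group is at most the product of its orbit sizes. So $|H|\le2^n$ and $q\le n$.

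*Step 1: testing a root of unity.* Let $\lambda$ be a $\mathbb Q$-linear map into the field of $d$th roots of unity, and let $z\ne0$ lie in that field. There is a complex polynomial of degree at most 3 that equals 1 where $\lambda=z$, and 0 where $\lambda/z$ is another $d$th root of unity. We call it a *test*.

To see this, note that every residue modulo $d$ is a sum of at most three units, by the Chinese remainder theorem. (This device appears in [7].) So each power of a root of unity $\zeta=\lambda/z$ is a product of at most three Galois conjugates of $\lambda/z$, which are linear forms. Substitute these products in $d^{-1}\sum_{l<d}\zeta^l$.

*Step 2: fixing the invariants of degree six.* Let $\Delta(w)$ be evaluation at $w$ on the space of rational $A$-invariant polynomials of degree at most 6. It is a vector in a rational representation of $H$. Since $k\ge6(3n+3)$, Fact A puts $\Delta(v')$ in the $H$-orbit of $\Delta(v)$.

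Split this representation into irreducibles. Each is a cyclotomic field on which $H$ acts through a character. As $|H|\le 2^n$, the stabilizer of $\Delta(v)$ is the common stabilizer of at most $n$ of its nonzero components. Multiplying their tests gives a polynomial in $w$ of degree at most $18n$. On $Rv\cup Rv'$ it is the indicator of

$$Z_0=\{w\in Rv\cup Rv':\Delta(w)=\Delta(v)\}.$$

For $i=(\chi,s)\in\hat A\times S$ put $\chi_i=\chi$ and $\lambda_i(w)=\sum_{\alpha\in A}\chi(\alpha)w(\alpha s)$. These forms determine $w$. With the natural action of $R$ on the indices,

$$\lambda_i(\alpha w)=\chi_i(\alpha)\lambda_i(w),\qquad\lambda_{ri}(rw)=\lambda_i(w).$$

Fact A, applied to the cyclic group $\chi_i(A)$, shows that $\lambda_i(w)\in\chi_i(A)\lambda_i(v)$ for all $w\in Z_0$.

Let $I=\{i:\lambda_i(v)\ne0\}$, and let $\Lambda$ be the lattice of relations among the $\chi_i$, $i\in I$. For $\beta\in\Lambda$ and $w\in Z_0$ put

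$$w^\beta=\prod_i\lambda_i(w)^{\beta_i}.$$

These values are constant on $A$-orbits, and they separate the $A$-orbits in $Z_0$. Indeed, if they agree for $w$ and $w'$, then $\chi_i\mapsto\lambda_i(w')/\lambda_i(w)$ extends to a character of $\hat A$. That is an element of $A$ carrying $w$ to $w'$.

*Step 3: halving* (compare the logarithmic bounds of [15]). Let $Z$ be the set of $A$-orbits in $Z_0$, so that $|Z|\le2^{n+1}$. Apply Lemma 4 to the $\chi_i$ and the prime $q$, obtaining $B$ and $N$. Start with $I_0=B$.

While $|Z|>1$, choose a relation that is nonconstant on $Z$ and has as few indices outside $I_0$ as possible. Add its support to $I_0$, and replace $Z$ by a smallest nonempty level set. Each step at least halves $Z$. By Lemma 4 it adds at most $n+1$ indices.

We prove below, for every positive integer $\kappa$:

(∗) *If a step adds more than $c=4\kappa(\kappa+1)$ indices, then before that step $\log|Z|=O(n\log^2n/\kappa)$.*

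Each value of $j=\lceil\log_2|Z|\rceil$ occurs at most once. So (∗) gives

$$|I_0|\le n+\sum_{j=1}^{n+1}O\Big(\min\Big(n,\ 1+\frac{n^2\log^4n}{j^2}\Big)\Big)=O(n^{3/2}\log^2n).$$

Let $w$ lie in the last remaining $A$-orbit. Multiply the indicator of $Z_0$ by the tests for $\lambda_i=\lambda_i(w)$, $i\in I_0$. The product has degree at most $18n+3|I_0|$. On $Rv\cup Rv'$ it takes the values 0 and 1, equals 1 at $w$, and vanishes outside $Aw$. This is the polynomial we wanted.

*Step 4: proof of* (∗). At such a step, all relations of size at most $c$ are constant on $Z$. So are all relations supported on $B$ and one more index. Hence every $(w^\beta)^N$ is constant on $Z$.

Let $Q$ be the largest power of $q$ dividing $|A|$. Since $Q$ is prime to $N$, different members of $Z$ give different homomorphisms

$$\varphi_w:\Lambda\to\mathbb C^*,\qquad\varphi_w(\beta)=(w^\beta)^Q.$$

Take $w$ in a member of $Z$ such that $Rw$ contains at least half the members of $Z$. Put $\varphi=\varphi_w$.

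The stabilizer of $\Delta(w)$ in $R$ permutes $I$, preserving $\Lambda$ and sizes. It acts on homomorphisms by $(r\varphi)(\beta)=\varphi(r^{-1}\beta)$, so that $r\varphi=\varphi_{rw}$. The elements of this stabilizer that also preserve $w^\beta$ for all relations of size at most $c$ form a subgroup containing $A$. Let $K$ be its image in $H$. Then $|Z|\le2|K\varphi|$.

Write homomorphisms additively, and let $M$ be the $K$-module generated by the $h\varphi-\varphi$, $h\in K$. Its elements vanish on relations of size at most $c$. Their values are roots of unity of order dividing $|A|/Q$, so $M$ is finite of order prime to $q$.

Call a character $\vartheta$ of $K$ *active* if some element of $M$ is fixed by $\ker\vartheta$ but not by $K$. Let $\vartheta_1,\dots,\vartheta_m$ be a maximal independent set of active characters.

As $|K|$ is invertible on $M$, the rational idempotents of $K$ split $M$ into summands, each fixed by the kernel of a character. So an element $h$ in the kernel of every $\vartheta_j$ acts trivially on $M$. Then $0=(h^q-1)\varphi=q(h-1)\varphi$, and $h$ fixes $\varphi$. Therefore $|Z|\le2q^m$.

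It remains to check the hypothesis of Lemma 5 for $K$ acting on $\Omega$. Let $K_0\subset\ker\vartheta_j$ have order at most $2\kappa$, and let $h\notin\ker\vartheta_j$. Put

$$b=(1-h)\sum_{g\in K_0}g,\qquad b^*=(1-h^{-1})\sum_{g\in K_0}g .$$

Let $y\in M$ be fixed by $\ker\vartheta_j$ but not by $K$. Then $by=|K_0|(y-hy)\ne0$.

The rank $\rho$ of $b^*$ on $\mathbb Z^\Omega$ is the number of $\psi_l$ trivial on $K_0$ but not at $h$. Suppose $\rho\le\kappa$. Since $\mathbb Z^\Omega$ maps equivariantly onto $\hat A$, the group $b^*\hat A$ has $\rho$ generators.

Any $\beta\in\Lambda$ is also a relation among the elements $b^*\chi_i$. By Lemma 4 it is a sum of relations $\beta'$ among these elements, each of size at most $\rho+1$. Lift the terms of $b^*$ to $R$, so that $b^*$ acts on $\mathbb Z^I$. Each $b^*\beta'$ lies in $\Lambda$ and has size at most $2|K_0|(\rho+1)\le c$. Hence

$$(by)(\beta)=y(b^*\beta)=0$$

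for every $\beta$, a contradiction.

So $\rho>\kappa$, and Lemma 5 gives $m=O(n\log n/\kappa)$. Since $q\le n$ and $\kappa\le n$, this proves (∗) and the lemma. ∎

*Proof of Theorem 2.* We remove the translations with extremal points, as [1] does with a maximal vector and [16] with antipodal points. Let $k_0$ be the bound in Lemma 6, and let $f,f'$ have the same $(k_0+n+1)$-point $R$-spectrum.

Translate both so that their smallest enclosing balls are centred at 0. Assume the ball of $f$ is at least as large as that of $f'$, and call its radius $\varrho$. Let $\mathcal O$ be the dense open set of points whose $R$-orbits avoid both boundaries. Fix $x_1,\dots,x_{k_0}\in\mathcal O$. Choose $\eta>0$ so that $1_f$ and $1_{f'}$ are constant on the $\eta$-ball about each $rx_l$.

There are $n+1$ points of $f$, possibly repeated, that have norm $\varrho$ and contain 0 in their convex hull. No nonzero translate of this configuration stays in the ball of radius $\varrho$. Move them slightly to interior points $y_0,\dots,y_n$ of $f$. By compactness, if the move is small enough, all the points $ry_l+y$ can lie in that ball only when $|y|<\eta$. Hence

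$$\frac1{|R|}\sum_{r\in R}V_f(y_0,\dots,y_n,rx_1,\dots,rx_{k_0})=V_f(y_0,\dots,y_n)\cdot\frac1{|R|}\sum_{r\in R}\prod_l1_f(rx_l),$$

and likewise for $f'$. The first factor on the right is positive and is the same for both figures. So $1_f$ and $1_{f'}$ are $k_0$-alike on every finite $R$-invariant subset of $\mathcal O$. By Lemma 6 they are equivalent there.

Since $R$ is finite, one element $r$ serves for all these subsets. Then $rf$ and $f'$ agree on $\mathcal O$. Each is the closure of its interior, so $rf=f'$. ∎

We do not know whether other finite groups, or the full rotation group, require an exponent larger than $3/2$.
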